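# A Short Convergence Proof for the Penalty Alternating Direction Method of Multipliers over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a network of agents, each holding a smooth convex function and a nonsmooth convex function, that minimize the sum of all these functions under a quadratic penalty on disagreement. Zhang, Liu, So, and Ling proposed a penalty ADMM (PAD) for this task. Their main theorem says that PAD converges linearly when the smooth functions are strongly convex. We prove this theorem, with the same step sizes, Lyapunov function, and rate, from one quadratic identity and the contraction of a gradient step. The proof uses no function values, no saddle-point reformulation, and no block preconditioner, and it yields a sharper inequality along the way. The same identity gives their convergence theorem and their $O(1/k)$ bound in the convex case. We also give a short proof of their bound on the penalization error.**

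***Index Terms*—Decentralized optimization, alternating direction method of multipliers (ADMM), linear convergence**

## I. Introduction

Let $n\ge2$ agents, connected by an undirected network, seek

$$\hat x^*\in\arg\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big).\tag{1}$$

Only agent $i$ knows $f_i:\mathbb R^p\to\mathbb R$, which is convex and continuously differentiable, and $g_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, which is closed, proper, and convex. The PAD algorithm of Zhang, Liu, So, and Ling [1] applies linearized ADMM to a penalized form of (1). We take their main result to be [1, Theorem 3]: if the $f_i$ are strongly convex with Lipschitz gradients, then an explicit Lyapunov function contracts at every iteration, even when the $g_i$ differ.

Existing proofs of such results fall mainly into two groups. The first group estimates the decrease of a Lagrangian [1]–[3]. The proof in [1] repeats its convex analysis with extra terms and then tunes a parameter in Young's inequality. It spans thirty numbered displays, namely (20)–(38) and (45)–(55) there. Lu and Yang [3] greatly shorten the Lagrangian argument for ergodic rates, but do not treat linear rates.

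The second group uses monotonicity. It gives linear rates for generalized ADMM [4], Douglas–Rachford splitting [5], and three-operator splitting [6]; see also [7] for a primal-dual form of the last method. The simplest approach we know views the iteration as a preconditioned forward-backward method [8]–[10]. The closest work of this kind is that of Dirren *et al.* [11], who estimate the forward and backward steps in a coupled primal-dual norm and then combine the estimates. These works show that the linear convergence of PAD is an instance of a known phenomenon.

In this paper, we work directly with the errors of the PAD iterates. Expanding one sum of two squares gives an exact identity (Lemma 1). The main theorem then follows by using the Lipschitz continuity of $\nabla f_i$, the strong monotonicity of $\nabla f_i$, and the monotonicity of $\partial g_i$, each once. Table I and Subsection II-C compare this with the earlier routes.

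The tools are classical. The gradient-step estimate is the usual one from forward-backward analysis. The combination of multiplier and auxiliary variable that we square is the Douglas–Rachford variable of ADMM [12]. Squaring and adding error recursions is used for other decentralized methods in [13]. Our contribution is the short route from these tools to the full statements of [1].

**TABLE I. Ingredients of different convergence proofs**

| Analysis | Iteration | Ingredients | Conclusion |
|---|---|---|---|
| [1] | PAD | Lagrangian estimate, three- and four-point identities, tuned Young parameter | Theorem 3 |
| [3] | Proximal point, Chambolle–Pock, ADMM | Saddle operator, block preconditioner, Lagrangian estimate | Ergodic $O(1/k)$ rate |
| [11] | Special cases of Condat–Vũ | Saddle operator, block preconditioner, forward lemma, backward lemma, combination rule | Contraction in a coupled norm |
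| This paper | PAD | One identity, gradient-step estimate | Theorem 3 and a sharper inequality |

### A. Paper Organization

Section II recalls PAD and derives its error recursion. Section III states the results, with theorems numbered as in [1]. Section IV gives two examples, and Section V concludes. **The whole proof of the main theorem consists of Subsection II-B and Appendices A and E.**

### B. Notations

The matrix $\mathbf x\in\mathbb R^{n\times p}$ has rows $x_1^T,\dots,x_n^T$. We put $f(\mathbf x)=\sum_i f_i(x_i)$ and $g(\mathbf x)=\sum_i g_i(x_i)$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $M\succ0$, we write $\langle\mathbf x,\mathbf x'\rangle_M=\langle\mathbf x,M\mathbf x'\rangle$ and $\|\mathbf x\|_M^2=\langle\mathbf x,\mathbf x\rangle_M$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$. Finally, $\operatorname{prox}_{cg}(\mathbf v)$ is the unique $\mathbf x$ with $\mathbf v\in\mathbf x+c\,\partial g(\mathbf x)$.

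## II. Penalty ADMM

We use the assumptions of [1].

**Assumption 1.** *Every $\nabla f_i$ is $L_f$-Lipschitz, where $L_f>0$.*

**Assumption 2.** *There is $\mu_f>0$ such that $\langle x-x',\nabla f_i(x)-\nabla f_i(x')\rangle\ge\mu_f\|x-x'\|^2$ for all $i,x,x'$.*

**Assumption 3.** *The matrix $W\in\mathbb R^{n\times n}$ is symmetric and nonnegative, with unit row sums. Its entry $w_{ij}$ is positive exactly when $i=j$ or $i,j$ are neighbors. The all-ones vector spans the kernel of $I-W$.*

Summing over rows shows that Assumptions 1 and 2 hold for $\nabla f$ with the same constants. Together they force $\mu_f\le L_f$. Assumption 3 gives $I-W\succeq0$, and we set $A=(I-W)^{1/2}$.

### A. Penalized Approximation Formulation

For a penalty parameter $\epsilon>0$, PAD solves

$$\min_{\mathbf x,\mathbf z}\ \Phi(\mathbf x,\mathbf z)\triangleq f(\mathbf x)+g(\mathbf x)+\frac1{2\epsilon}\|\mathbf z\|^2\quad\text{s.t. }A\mathbf x=\mathbf z.\tag{2}$$

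**Assumption 4.** *Problems (1) and (2) both have minimizers.*

We call $\mathbf u^*=(\mathbf x^*,\mathbf z^*,\Pi^*)$ *optimal* if

$$\mathbf s^*\triangleq-\nabla f(\mathbf x^*)-A\Pi^*\in\partial g(\mathbf x^*),\qquad A\mathbf x^*=\mathbf z^*=\epsilon\Pi^*.\tag{3}$$

This is the first-order condition for minimizing $\Phi(\mathbf x,A\mathbf x)$, so an optimal triple exists. We fix an arbitrary one.

### B. Algorithm and Error Recursion

Given step sizes $c,\alpha>0$, PAD generates $\mathbf u^k=(\mathbf x^k,\mathbf z^k,\Pi^k)$ by

$$\mathbf x^{k+1}=\operatorname{prox}_{cg}\Big(\mathbf x^k-c\big[\nabla f(\mathbf x^k)+A\Pi^k+\alpha A(A\mathbf x^k-\mathbf z^k)\big]\Big),\tag{4a}$$

$$\mathbf z^{k+1}=\big(\alpha+\tfrac1\epsilon\big)^{-1}\big(\Pi^k+\alpha A\mathbf x^{k+1}\big),\tag{4b}$$

$$\Pi^{k+1}=\Pi^k+\alpha\big(A\mathbf x^{k+1}-\mathbf z^{k+1}\big).\tag{4c}$$

The last two updates imply $\mathbf z^{k+1}=\epsilon\Pi^{k+1}$. Put

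$$\tau=\alpha\epsilon,\qquad B=\sqrt{\alpha c}\,A,\qquad Q=I-B^2=I-\alpha c(I-W).$$

Since $A$ is singular, $\lambda_{\max}(Q)=1$. Update (4a) says that, for some $\mathbf s^{k+1}\in\partial g(\mathbf x^{k+1})$,

$$\mathbf x^{k+1}+c\,\mathbf s^{k+1}=Q\mathbf x^k-c\nabla f(\mathbf x^k)+cA(\alpha\mathbf z^k-\Pi^k).\tag{5}$$

Define the errors

$$\mathbf e^k=\mathbf x^k-\mathbf x^*,\qquad \mathbf y^k=\sqrt{c/\alpha}\,(\Pi^k-\Pi^*),\qquad \mathbf w^k=\sqrt{\alpha c}\,(\mathbf z^k-\mathbf z^*).\tag{6}$$

For a fixed $k$, we omit the superscript $k$ on the errors and write $+$ for $k+1$. We also abbreviate

$$\mathbf d=\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*),\qquad \mathbf s=\mathbf s^{k+1}-\mathbf s^*,\qquad \mathbf b=B\mathbf e^+.$$

By (3), the starred quantities also satisfy (5), (4c), and $\mathbf z=\epsilon\Pi$. Subtracting these relations and using $\mathbf e^+=Q\mathbf e^++B\mathbf b$, we get

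$$B(\mathbf b+\mathbf y-\mathbf w)=Q(\mathbf e-\mathbf e^+)-c(\mathbf d+\mathbf s),\tag{7a}$$

$$\mathbf y^++\mathbf w^+=\mathbf y+\mathbf b,\qquad \mathbf w^+=\tau\mathbf y^+.\tag{7b}$$

### C. Connection between PAD and Primal-Dual Splitting

This subsection is for comparison only. For $k\ge1$, the bracket in (4a) equals $\nabla f(\mathbf x^k)+A(2\Pi^k-\Pi^{k-1})$. Hence PAD is the Condat–Vũ method [9], [10] in the shifted variables $(\mathbf x^k,\Pi^{k-1})$. To adapt the forward-backward argument of [11] to Theorem 3, one would:

1. make this shift and account for the first iteration;
2. write the iteration as an inclusion for the saddle operator, preconditioned by $\begin{pmatrix}I/c&A\\A&I/\alpha\end{pmatrix}$;
3. show that this matrix is positive definite and compute a block of its inverse;
4. estimate the resolvent in the associated norm;
5. estimate the gradient step;
6. convert the coupled norm to the variables $(\mathbf x^k,\mathbf z^k)$.

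The two arguments measure the same quantity, since the squared coupled norm of the error equals $(\|\mathbf e^k\|_Q^2+\|\mathbf y^k+\mathbf w^k\|^2)/c$. Our proof keeps step 5 and replaces the other five steps by (7) and a one-line expansion.

## III. Convergence Analysis of PAD

The following identity underlies Theorems 1–3. It needs no condition on the step sizes or the initial point.

**Lemma 1.** *For every $k\ge0$,*

$$\|\mathbf y^++\mathbf w^+\|^2+\|\mathbf w-\mathbf b\|^2=\|\mathbf y\|^2+\|\mathbf w\|^2+2\big\langle\mathbf e^+,\,Q(\mathbf e-\mathbf e^+)-c(\mathbf d+\mathbf s)\big\rangle.\tag{8}$$

*Proof.* See Appendix A. □

### A. Convergence under General Convexity

Define

$$E_k=\|\mathbf e^k\|_Q^2+\|\mathbf y^k\|^2+\|\mathbf w^k\|^2,\qquad G(\mathbf x,\mathbf z)=\Phi(\mathbf x,\mathbf z)-\Phi(\mathbf x^*,\mathbf z^*)+\langle\Pi^*,A\mathbf x-\mathbf z\rangle.$$

By (3), the convex function $G$ is minimized at $(\mathbf x^*,\mathbf z^*)$. Thus $G\ge0$.

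**Lemma 2.** *Let Assumptions 1, 3, and 4 hold, and let $\beta\triangleq\lambda_{\min}(Q)-cL_f>0$. For every initial point and every $k\ge0$,*

$$E_k-E_{k+1}\ge2c\,G(\mathbf x^{k+1},\mathbf z^{k+1})+\beta\|\mathbf x^{k+1}-\mathbf x^k\|^2+\alpha c\|A\mathbf x^{k+1}-\mathbf z^k\|^2.\tag{9}$$

*Proof.* See Appendix B. □

The condition $\beta>0$ is the step size rule $c<1/(L_f+\alpha\lambda_{\max}(I-W))$ of [1].

**Theorem 1.** *Under the hypotheses of Lemma 2, $\{\mathbf u^k\}$ converges to an optimal triple from every initial point.*

*Proof.* See Appendix C. □

### B. Sublinear Rate under General Convexity

Let $\tilde{\mathbf x}^k=\frac1k\sum_{j=1}^k\mathbf x^j$ and $\tilde{\mathbf z}^k=\frac1k\sum_{j=1}^k\mathbf z^j$.

**Theorem 2.** *Under the hypotheses of Lemma 2, for every $k\ge1$,*

$$\max\Big\{\big|\Phi(\tilde{\mathbf x}^k,\tilde{\mathbf z}^k)-\Phi(\mathbf x^*,\mathbf z^*)\big|,\ \|\Pi^*\|\,\|A\tilde{\mathbf x}^k-\tilde{\mathbf z}^k\|\Big\}\le\frac{C_1}k,$$

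*where $C_1=\frac1{2c}\|\mathbf x^0-\mathbf x^*\|_Q^2+\frac\alpha2\|\mathbf z^0-\mathbf z^*\|^2+\frac4\alpha\|\Pi^*\|^2+\frac1\alpha\|\Pi^0\|^2$.*

*Proof.* See Appendix D. □

### C. Linear Rate under Strong Convexity

We now state the main theorem. Its proof does not use Lemma 2 or Theorems 1 and 2.

**Theorem 3.** *Let Assumptions 1–4 hold. Let $\mathbf z^0=\epsilon\Pi^0$, $Q\succ0$, and $\delta\triangleq1-\frac{cL_f^2}{\lambda_{\min}(Q)\mu_f}>0$. Put*

$$c_1=\frac{\mu_f\delta}{(1+\delta)\lambda_{\max}(Q)},\qquad C_2=\frac{c_1+\frac1c}{\frac1\epsilon+\alpha+\frac1{\alpha\epsilon^2}},\qquad \eta=\max\Big\{\frac1{1+cc_1},\ \frac{1+\tau^2}{1+\tau+\tau^2}\Big\}<1.$$

*Then, for every $k\ge0$,*

$$C_2\|\mathbf x^{k+1}-\mathbf x^*\|_Q^2+\|\mathbf z^{k+1}-\mathbf z^*\|^2\le\eta\Big(C_2\|\mathbf x^k-\mathbf x^*\|_Q^2+\|\mathbf z^k-\mathbf z^*\|^2\Big).\tag{10}$$

*In particular, $(\mathbf x^k,\mathbf z^k)\to(\mathbf x^*,\mathbf z^*)$. Moreover,*

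$$(1+c\mu_f)\|\mathbf e^{k+1}\|_Q^2+(1+\tau)^2\|\mathbf y^{k+1}\|^2\le\|\mathbf e^k\|_Q^2+(1+\tau^2)\|\mathbf y^k\|^2.\tag{11}$$

*Proof.* See Appendix E. □

Inequality (10) is [1, Theorem 3]. The conditions $Q\succ0$ and $\delta>0$ together are exactly the rule $c<1/(L_f^2/\mu_f+\alpha\lambda_{\max}(I-W))$ given there. Positivity of $Q$ is implicit in the statement in [1], and Subsection IV-B shows that it cannot be omitted.

By (11), the weighted error on its left side contracts with factor

$$\max\Big\{\frac1{1+c\mu_f},\ \frac{1+\tau^2}{(1+\tau)^2}\Big\}<\eta.$$

The second entry has a simple meaning. By (7b), PAD cuts $\mathbf y+\mathbf b$ into two parallel pieces in the ratio $1:\tau$. The squared lengths of the pieces add up to the fraction $(1+\tau^2)/(1+\tau)^2$ of the original squared length. This gain disappears as $\epsilon\to0$.

### D. Bound on the Penalization Error

Let $\hat{\mathbf x}^*$ have all rows equal to $(\hat x^*)^T$, and let $\tilde\lambda_{\min}$ be the smallest positive eigenvalue of $A$. As in [1], suppose that the $g_i$ are real-valued continuous functions. Optimality in (1) and the subdifferential sum rule then give a matrix $\mathbf v\in\nabla f(\hat{\mathbf x}^*)+\partial g(\hat{\mathbf x}^*)$ whose rows sum to zero. This matrix does not depend on $\epsilon$.

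**Theorem 4.** *If Assumptions 2–4 hold and every $g_i$ is real-valued, then*

$$\|\mathbf x^*-\hat{\mathbf x}^*\|\le\frac{\|\mathbf v\|}{2\tilde\lambda_{\min}}\sqrt{\frac\epsilon{\mu_f}}.$$

*Proof.* See Appendix F. □

In [1, Theorem 4], the bound is $2L_\Psi\epsilon/\tilde\lambda_{\min}^2+2L_\Psi\sqrt{\epsilon/\mu_f}/\tilde\lambda_{\min}$ for some $L_\Psi>0$ independent of $\epsilon$. It follows by taking any $L_\Psi>\|\mathbf v\|/4$.

## IV. Examples

In both examples $f_i(x)=\frac12\|x\|^2$, so $L_f=\mu_f=1$, and the optimal triple is $\mathbf u^*=0$.

### A. Dependence on the Penalty Parameter

Let each $g_i$ be the indicator function of $\{0\}$. Start from $\mathbf x^0=0$ and $\mathbf z^0=\epsilon\Pi^0\ne0$. Then $\mathbf x^k=0$ and $\mathbf z^{k+1}=\mathbf z^k/(1+\tau)$. Hence no general contraction factor for the squared error can be below $(1+\tau)^{-2}=1-2\tau+O(\tau^2)$. The factor obtained from (11) matches this to first order as $\epsilon\to0$, whereas $\eta=1-\tau+O(\tau^2)$.

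### B. Positivity of $Q$

Let $g_i=0$ and $c=3$, and take $\alpha$ so large that $\lambda_{\min}(Q)<0$. The formula for $\delta$ then gives a positive number. Start from $\mathbf z^0=\Pi^0=0$ and a nonzero $\mathbf x^0$ with equal rows. Then $\mathbf x^k=(-2)^k\mathbf x^0$, which diverges.

## V. Conclusion

The linear convergence theorem for PAD follows from one quadratic identity and the contraction of a gradient step. The argument recovers the constants of [1] and gives a smaller contraction factor, which is optimal to first order in the penalty parameter. The same identity also gives convergence and the ergodic rate in the convex case.

## Appendix

### A. Proof of Lemma 1

*Proof.* By (7b), the left side of (8) equals

$$\|\mathbf y+\mathbf b\|^2+\|\mathbf w-\mathbf b\|^2=\|\mathbf y\|^2+\|\mathbf w\|^2+2\langle\mathbf b,\mathbf b+\mathbf y-\mathbf w\rangle.$$

Since $\mathbf b=B\mathbf e^+$ and $B$ is symmetric, the last inner product is $\langle\mathbf e^+,B(\mathbf b+\mathbf y-\mathbf w)\rangle$. Now apply (7a). □

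### B. Proof of Lemma 2

*Proof.* Since $2\langle\mathbf e^+,\mathbf e-\mathbf e^+\rangle_Q=\|\mathbf e\|_Q^2-\|\mathbf e^+\|_Q^2-\|\mathbf e-\mathbf e^+\|_Q^2$, identity (8) reads

$$E_k-E_{k+1}=\|\mathbf x^{k+1}-\mathbf x^k\|_Q^2+\alpha c\|A\mathbf x^{k+1}-\mathbf z^k\|^2+2cT,$$

where $T=\langle\mathbf e^+,\mathbf d+\mathbf s\rangle+\frac1c\langle\mathbf y^+,\mathbf w^+\rangle$. By (3) and $\Pi^{k+1}=\mathbf z^{k+1}/\epsilon$,

$$T=\langle\nabla f(\mathbf x^k),\mathbf e^+\rangle+\langle\mathbf s^{k+1},\mathbf e^+\rangle+\tfrac1\epsilon\langle\mathbf z^{k+1},\mathbf z^{k+1}-\mathbf z^*\rangle+\langle\Pi^*,A\mathbf x^{k+1}-\mathbf z^{k+1}\rangle.$$

Write $\mathbf e^+=(\mathbf x^{k+1}-\mathbf x^k)+(\mathbf x^k-\mathbf x^*)$. By Assumption 1 and convexity, the first term is at least $f(\mathbf x^{k+1})-f(\mathbf x^*)-\frac{L_f}2\|\mathbf x^{k+1}-\mathbf x^k\|^2$. By convexity, the second is at least $g(\mathbf x^{k+1})-g(\mathbf x^*)$, and the third is at least $\frac1{2\epsilon}(\|\mathbf z^{k+1}\|^2-\|\mathbf z^*\|^2)$. Thus

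$$T\ge G(\mathbf x^{k+1},\mathbf z^{k+1})-\tfrac{L_f}2\|\mathbf x^{k+1}-\mathbf x^k\|^2,$$

which gives (9). □

### C. Proof of Theorem 1

*Proof.* We use the standard Fejér monotonicity argument. By (9), $E_k$ is nonincreasing, so $\{\mathbf u^k\}$ is bounded. Summing (9) shows that $\mathbf x^{k+1}-\mathbf x^k\to0$ and $A\mathbf x^{k+1}-\mathbf z^k\to0$.

Let $\bar{\mathbf u}=(\bar{\mathbf x},\bar{\mathbf z},\bar\Pi)$ be the limit of a subsequence. Then $A\bar{\mathbf x}=\bar{\mathbf z}=\epsilon\bar\Pi$. The proximal mapping is continuous, so (4a) gives

$$\bar{\mathbf x}=\operatorname{prox}_{cg}\big(\bar{\mathbf x}-c[\nabla f(\bar{\mathbf x})+A\bar\Pi]\big).$$

Hence $\bar{\mathbf u}$ satisfies (3). With the choice $\mathbf u^*=\bar{\mathbf u}$, the nonincreasing sequence $E_k$ tends to zero along a subsequence, and therefore tends to zero. □

### D. Proof of Theorem 2

*Proof.* Summing (4c) gives $\Delta\triangleq\Pi^k-\Pi^0=\alpha k(A\tilde{\mathbf x}^k-\tilde{\mathbf z}^k)$. Put

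$$\phi=k\big(\Phi(\tilde{\mathbf x}^k,\tilde{\mathbf z}^k)-\Phi(\mathbf x^*,\mathbf z^*)\big),\qquad\rho=\frac{\|\Pi^*\|\|\Delta\|}\alpha,\qquad D=\frac{\|\mathbf e^0\|_Q^2+\|\mathbf w^0\|^2}{2c}.$$

Here $D$ is the sum of the first two terms of $C_1$. We must show that $|\phi|\le C_1$ and $\rho\le C_1$. Summing (9) and using the convexity and nonnegativity of $G$, we get

$$0\le kG(\tilde{\mathbf x}^k,\tilde{\mathbf z}^k)\le\frac{E_0-\|\mathbf y^k\|^2}{2c}.$$

Equivalently,

$$0\le\phi+\frac{\langle\Pi^*,\Delta\rangle}\alpha\le D+\frac{\langle\Pi^*-\Pi^0,\Delta\rangle}\alpha-\frac{\|\Delta\|^2}{2\alpha}.$$

The left inequality gives $\phi\ge-\rho$. With $m=2\|\Pi^*\|+\|\Pi^0\|$, the right inequality gives

$$\phi+2\rho\le D+\frac{2m\|\Delta\|-\|\Delta\|^2}{2\alpha}\le D+\frac{m^2}{2\alpha}\le C_1.$$

These two bounds imply $\rho\le C_1$ and $|\phi|\le C_1$. □

### E. Proof of Theorem 3

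*Proof.* The condition $\delta>0$ means that $cL_f^2/\lambda_{\min}(Q)<\mu_f$. Since $\mu_f\le L_f$ and $Q\preceq I$, it also gives $c\mu_f<1$. Let $\mathbf r=\mathbf e-cQ^{-1}\mathbf d$ be the error after a gradient step in the metric $Q$. By Assumptions 1 and 2,

$$\|\mathbf r\|_Q^2=\|\mathbf e\|_Q^2-2c\langle\mathbf e,\mathbf d\rangle+c^2\|\mathbf d\|_{Q^{-1}}^2\le\|\mathbf e\|_Q^2-c\Big(2\mu_f-\frac{cL_f^2}{\lambda_{\min}(Q)}\Big)\|\mathbf e\|^2\le(1-c\mu_f)\|\mathbf e\|_Q^2.\tag{12}$$

By the initialization and (7b), $\mathbf w=\tau\mathbf y$ and $\mathbf w^+=\tau\mathbf y^+$. Monotonicity of $\partial g$ gives $\langle\mathbf e^+,\mathbf s\rangle\ge0$. Discarding this term and $\|\mathbf w-\mathbf b\|^2$ in (8), we obtain

$$\begin{aligned}(1+\tau)^2\|\mathbf y^+\|^2-(1+\tau^2)\|\mathbf y\|^2&\le2\langle\mathbf e^+,\mathbf r\rangle_Q-2\|\mathbf e^+\|_Q^2\\&\le2\sqrt{1-c\mu_f}\,\|\mathbf e^+\|_Q\|\mathbf e\|_Q-2\|\mathbf e^+\|_Q^2\\&\le\|\mathbf e\|_Q^2-(1+c\mu_f)\|\mathbf e^+\|_Q^2.\end{aligned}$$

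The second line uses Cauchy–Schwarz and (12), and the third uses $2ab\le a^2+b^2$. This proves (11).

To deduce (10), let $V_k=(1+cc_1)\|\mathbf e^k\|_Q^2+(1+\tau+\tau^2)\|\mathbf y^k\|^2$. Since $\lambda_{\max}(Q)=1$, we have $c_1<\mu_f$, so the left side of (11) is at least $V_{k+1}$. By the definition of $\eta$, the right side is at most $\eta V_k$. Finally, $\|\mathbf y^k\|^2=\frac c{\alpha\epsilon^2}\|\mathbf z^k-\mathbf z^*\|^2$, so dividing $V_{k+1}\le\eta V_k$ by $c\big(\frac1\epsilon+\alpha+\frac1{\alpha\epsilon^2}\big)$ gives (10). □

### F. Proof of Theorem 4

*Proof.* We use the standard comparison for a regularized dual problem, as in [14]. The columns of $\mathbf v$ are orthogonal to the kernel of $A$. Hence $\mathbf v=-A\hat\Pi$ for some $\hat\Pi$ with $\|\hat\Pi\|\le\|\mathbf v\|/\tilde\lambda_{\min}$.

The operator $\nabla f+\partial g$ is $\mu_f$-strongly monotone. It contains $-A\Pi^*$ at $\mathbf x^*$ and $-A\hat\Pi$ at $\hat{\mathbf x}^*$. Since $A\mathbf x^*=\epsilon\Pi^*$ and $A\hat{\mathbf x}^*=0$,

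$$\mu_f\|\mathbf x^*-\hat{\mathbf x}^*\|^2\le\langle A(\hat\Pi-\Pi^*),\mathbf x^*-\hat{\mathbf x}^*\rangle=\epsilon\langle\hat\Pi-\Pi^*,\Pi^*\rangle\le\frac\epsilon4\|\hat\Pi\|^2.$$

Taking square roots gives the claim. □
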